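\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}
\title{\Large\bf Heavy traffic limit of a generalized Jackson network with state-dependent routing and its stationary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the arrival speeds, service speeds and routing probabilities of a generalized Jackson network all depend on its scaled queue lengths. With renewal primitives, heavy traffic limits have been known when the limiting routing is constant. We allow Lipschitz, piecewise smooth routing, and speeds that jump across finitely many hyperplanes. The network is open, nondegenerate and critically loaded in every state. Its interarrival and service distributions have finite variances, and at most one of them is arithmetic. We prove tightness, and show that every limit is a reflecting diffusion whose drift contains an explicit extra term, which is absent for exponential distributions and for constant routing. The limit is unique for a single station, and for networks with $C^2$ routing whose speeds are Lipschitz up to a common, possibly discontinuous, factor. Given uniqueness and a Lyapunov condition, stationary distributions converge as well. The extra drift can stabilize a queue that is overloaded in every state. With two arithmetic distributions, the limit can depend on their initial phase.
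\end{abstract}

\noindent{\bf Keywords:} generalized Jackson network, state-dependent routing, multi-level queue, heavy traffic, reflecting diffusion, stationary distribution.

\noindent{\bf MSC Classification:} 60K25, 60F17, 60J60, 60K05

\section{Introduction}

This paper studies a queueing network in heavy traffic whose speeds and routing probabilities react to its queue lengths. Routing includes the admission and dispatching of exogenous arrivals. Interarrival times and service requirements have general distributions.

Our starting point is the study by Miyazawa \cite{M24} of the reflecting diffusion on the half line whose drift $b$ and variance $\sigma^2$ are step functions. He finds that its stationary density is proportional to
\begin{equation}\label{eq:classical}
 \frac1{\sigma^2(x)}\exp\Big(\int_0^x\frac{2b(y)}{\sigma^2(y)}dy\Big).
\end{equation}
He closes by asking whether this diffusion is the limit of the queue that motivated it, and how far \eqref{eq:classical} extends. Behind these questions lies a general recipe: freeze the state, compute the drift and variance of the resulting ordinary queue, and insert them in an It\^o equation.

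For Poisson-type primitives, this recipe is well established \cite{Yam,Kush}; see also \cite{MP}. For renewal primitives, Reiman's theorem \cite{Rei} has been extended to state-dependent speeds by Lee and Puhalskii \cite{LP}, by Atar and Miyazawa \cite{AM} for one station with discontinuous speeds, and by Miyazawa \cite{M26} for networks. Kobayashi, Miyazawa and Sakuma \cite{KMS} treat stationary distributions for one station. As far as we know, the limiting routing is constant in all results with renewal primitives. The network with state-dependent routing is called fully state-dependent in \cite{M26}. It is explained there that the available semimartingale decomposition does not handle it, and its limit theorem is left as a conjecture.

We prove a limit theorem for this network under the hypotheses of Section~\ref{sec:problem}, which are our own. They require Lipschitz routing, critical load in every state, finite variances, nondegeneracy and the absence of a resonance between arithmetic distributions. The recipe turns out to give the wrong drift. Suppose that the $k$-th arrival or service process has speed $\lambda_k(x)$ and squared coefficient of variation $c_k^2$, and that each of its events changes the queue lengths by $v_k(x)$ on average. Then one must add
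\begin{equation}\label{eq:intro}
 \gamma(x)=\frac12\sum_k\lambda_k(x)\,(c_k^2-1)\,(v_k\cdot\nabla)v_k(x).
\end{equation}

Theorem~\ref{thr:process} identifies all limit points. It gives convergence whenever the limit equation is unique in law, for which Lemma~\ref{lem:unique} has sufficient conditions. Under a further Lyapunov condition, Theorem~\ref{thr:stationary} gives the convergence of stationary distributions, still with only two moments. For networks without state dependence, this is due to \cite{GZ,BL,BDM}. For one server and one arrival stream, Corollary~\ref{cor:one} shows that the variance in front of \eqref{eq:classical} must be replaced by the throughput. Two examples show that the resonance condition cannot be dropped and that $\gamma$ can decide stability.

The proof corrects the queue length by the residual times, following the decomposition of Daley and Miyazawa \cite{DM} used in \cite{AM,M26}. With state-dependent routing, the correction leaves a term of order one. This term involves the residual time of each process at the events of every other process. We evaluate it by combining occupation measures \cite{Kur}, exponential test functions as in \cite{BDM}, and the Choquet--Deny theorem. The resulting drift is akin to the Wong--Zakai correction \cite{WZ}.

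Section~\ref{sec:problem} defines the model and states four lemmas, whose proofs are in Section~\ref{sec:lemmas}. The theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:conclusion} discusses what they do not cover, and the appendix lists the standard results that we quote.

\section{Problem and preliminary lemmas}\label{sec:problem}

There are $d$ stations, and $S=\R_+^d$. The network is driven by $J>d$ clocks. Clock $i\le d$ is the server of station $i$, and each clock $k>d$ is an exogenous arrival stream. All lifetimes of the clocks are independent. Those of clock $k$ are copies of a random variable $\tau_k>0$ with mean $1$ and variance $c_k^2<\infty$. We put $m_k=(1+c_k^2)/2$, and call $\tau_k$ arithmetic if it is concentrated on the multiples of some number.

In the $n$-th network, let $\eps=n^{-1/2}$, let $Z^n(t)$ be $\eps$ times the vector of queue lengths, and let $R^n_k(t)$ be the residual lifetime of clock $k$. A clock is \emph{running} unless it is the server of an empty station. While it runs, $R_k^n$ decreases at rate $n\lambda^n_k(Z^n)$. When $R_k^n$ reaches $0$, the clock \emph{rings} and draws a new lifetime. Independently, its customer joins station $j$ with probability $p^n_{kj}(z)$, where $z$ is the value of $Z^n$ before the ring. With the remaining probability, the customer leaves or is rejected. Simultaneous rings are executed in the order of their indices, each seeing the queue lengths left by the previous one.

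The \emph{state} consists of $Z^n$ and the positive residuals of the running clocks, and is a Markov process. The residual of a stopped clock $k$ has not yet had any influence. Given the history of the state, it is therefore a fresh copy of $\tau_k$, and we require this also at time $0$. The scaled idleness is
\[
 Y^n_i(t)=\sqrt n\int_0^t\lambda_i^n(Z^n(s))1(Z^n_i(s)=0)\,ds,\qquad i\le d.
\]

Let $\xi$ be the change of the unscaled queue lengths when clock $k$ rings at $x\in S$. Thus $\xi=e_j-e_k1(k\le d)$ if the customer goes to $j$, where $e_1,\dots,e_d$ are the unit vectors and $e_0=0$ stands for the outside. Define
\[
 v^n_k(x)=\E[\xi],\qquad \Gamma^n_k(x)=\mathrm{Cov}(\xi)+c_k^2\,v^n_k(x)v^n_k(x)\tp .
\]
Let $P^n=(p^n_{ij})_{i,j\le d}$ and $r^n=I-(P^n)\tp$. The $i$-th column of $r^n$ is $r^n_i=-v^n_i$. Without the index $n$, these symbols refer to the limiting probabilities $p_{kj}$ below.

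Fix a finite, possibly empty, union $H$ of hyperplanes. The components of $S\setminus H$ are called \emph{levels}. Let $\cU$ be the class of bounded measurable functions on $S$ that are uniformly continuous on each level.

\begin{condition}\label{cond:regular}
The measurable speeds $\lambda_k^n$ converge uniformly to $\lambda_k\in\cU$, and $\inf_x\lambda_k(x)>0$. Each $p_{kj}$ is Lipschitz on $S$ and differentiable on the levels, with gradient in $\cU$. The supremum norm and the Lipschitz constant of $p^n_{kj}-p_{kj}$ tend to $0$.
\end{condition}

We write $Dv_k$ for the Jacobian matrix of $v_k$, and set it to zero on $H$.

\begin{condition}\label{cond:heavy}
(a) $I-P(x)$ has an inverse that is bounded on $S$.
(b) $b^n=\sqrt n\sum_k\lambda^n_kv^n_k$ converges uniformly to some $b\in\cU$.
(c) $a=\sum_k\lambda_k\Gamma_k$ is uniformly positive definite.
\end{condition}

Part (a) says that the network is open. Part (c) follows from (a) if $c_i>0$ for all $i\le d$. Part (b) is the heavy traffic condition, and implies
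\begin{equation}\label{eq:balance}
 \sum_k\lambda_k(x)v_k(x)=0,\qquad x\in S.
\end{equation}

\begin{condition}\label{cond:resonance}
For each pair $k\ne l$, either one of $\tau_k,\tau_l$ is not arithmetic, or $Dv_k\,v_l=Dv_l\,v_k$ on $S$.
\end{condition}

This holds if at most one clock is arithmetic, and also if the routing is constant. Let $\gamma=\frac12\sum_k\lambda_k(c_k^2-1)Dv_k\,v_k$, as in \eqref{eq:intro}, and $\sigma=a^{1/2}$. The limit equation is
\begin{equation}\label{eq:SIE}
 Z(t)=Z(0)+\int_0^t\sigma(Z)\,dW+\int_0^t(b+\gamma)(Z)\,ds+\int_0^tr(Z)\,dY\in S .
\end{equation}
Here $W$ is a standard Brownian motion, and $Y_i$ is continuous, nondecreasing, starts at $0$ and increases only when $Z_i=0$. Solutions are weak solutions, and uniqueness in law refers to $(Z,Y)$ for every initial distribution.

\begin{lemma}\label{lem:unique}
Assume Conditions \ref{cond:regular} and \ref{cond:heavy}.

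(i) Uniqueness in law holds for \eqref{eq:SIE} if $d=1$. It holds for every $d$ if the entries of $P$ are restrictions of differences of convex functions on $\R^d$, and $\lambda_k=\vartheta\lambda_k^0$ for all $k$, where $\lambda_k^0$ is Lipschitz and $\vartheta$ is measurable and bounded away from $0$ and $\infty$.

(ii) If \eqref{eq:SIE} has a solution from every point and is unique in law, then $Z$ has at most one stationary distribution.
\end{lemma}

The assumption on $P$ covers $C^2$ functions and continuous piecewise linear ones. Let $\cD$ be the class of $f\in C^3(\R^d)$ with bounded derivatives of orders $1$, $2$ and $3$, and put
\[
 \cL f=(b+\gamma)\cdot\nabla f+\tfrac12\,\mathrm{tr}(aD^2f).
\]
The next condition is needed only for stationary distributions.

\begin{condition}\label{cond:stable}
There is $V\in\cD$ with $V(x)\to\infty$ as $|x|\to\infty$ in $S$ such that, outside a compact subset of $S$, we have $\cL V\le-1$ off $H$, and $r_i\cdot\nabla V\le0$ where $x_i=0$.
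\end{condition}

\begin{lemma}\label{lem:stable}
Assume Conditions \ref{cond:regular} and \ref{cond:heavy}. Suppose that there are a constant matrix $P_0\ge0$ and $\delta>0$ such that, entrywise and for large $|x|$, $P(x)\ge P_0$ and, off $H$,
$(I-P_0\tp)^{-1}(b+\gamma)(x)\le-\delta$. Then Condition \ref{cond:stable} holds.
\end{lemma}

If $b$ and the routing are constant far from the origin, this is the usual condition $r^{-1}b<0$ there. For $d=1$, it is the negative drift on the top level in \cite{M24}.

From now on, $n$ is large and is dropped from the processes. Constants $C,c>0$ do not depend on $n$. We write $F\approx G$ if $\E\sup_{t\le T}|F(t)-G(t)|\to0$ as $n\to\infty$ for every $T$. Let $N_l(t)$ count the rings of clock $l$ in $[0,t]$. A sum over these rings is written $\sum_t^{(l)}$, and a sum over the rings of all clocks is written $\sum_t$. Inside such sums, $l$ is the ringing clock, $z$ is the value of $Z$ before the ring, $\xi$ is the jump, $\tau$ is the new lifetime, and $R^+$ is the residual vector after the ring. The \emph{past} of a ring is everything drawn before its $(\xi,\tau)$. It determines the time of the ring, $l$, $z$, and $R_k^+$ for $k\neq l$.

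\begin{lemma}\label{lem:residual}
Assume Condition \ref{cond:regular}, and let $T\ge1$.

(i) There is $C$, independent of $T$ and of the initial distribution, such that, for all nondecreasing $\psi\ge0$,
\[
 \E\int_0^T\psi(R_k)\,ds\le\E\big[\psi(R_k(0))\,(T\wedge C\eps^2R_k(0))\big]+CT\,\E[(1+\tau_k)\psi(\tau_k)].
\]

(ii) If $\{R^n(0)\}$ is uniformly integrable, then $\eps^2N_k(T)$ is bounded in $L^2$, and
\begin{gather}
 \eps R\approx0,\qquad \eps^2N_k(t)\approx\int_0^t\lambda^n_k(Z)1(k\text{ is running})\,ds,\label{eq:LLN}\\
 \lim_{K\to\infty}\limsup_{n\to\infty}\E\Big[\int_0^TR_k1(R_k>K)\,ds+\eps^2\sum\nolimits_TR_k^+1(R^+_k>K)\Big]=0.\label{eq:UI}
\end{gather}
\end{lemma}

The last lemma will determine the mean residual of one clock at the rings of another. Let $\varphi_k$ be the characteristic function of $\tau_k$, and let $\hat\alpha$ be that of a measure $\alpha$.

\begin{lemma}\label{lem:clocks}
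Let $\kappa_k,\kappa_l>0$, and let $\alpha,\beta$ be probability measures on $\R_+$ with finite means $\bar\alpha,\bar\beta$. Suppose that, for all $u\in\R$,
\begin{equation}\label{eq:pair}
 \kappa_k\big(\varphi_k(u/\kappa_k)-1\big)\hat\alpha(-u/\kappa_l)
 +\kappa_l\big(\varphi_l(-u/\kappa_l)-1\big)\hat\beta(u/\kappa_k)=0 .
\end{equation}
Then $\kappa_l(\bar\beta-m_k)+\kappa_k(\bar\alpha-m_l)=0$. If $\tau_k$ or $\tau_l$ is not arithmetic, then $\bar\beta=m_k$ and $\bar\alpha=m_l$.
\end{lemma}

\section{Heavy traffic limit and stationary distribution}\label{sec:main}

\subsection{Process limit}

A sequence of processes is $C$-tight if it is tight in the Skorokhod topology and all its limit points are continuous.

\begin{theorem}\label{thr:process}
Assume Conditions \ref{cond:regular}--\ref{cond:resonance}. Suppose that the law of $Z^n(0)$ converges weakly to $\nu$, and that $\{R^n(0)\}$ is uniformly integrable. Then $(Z^n,Y^n)$ is $C$-tight, and every limit point solves \eqref{eq:SIE} with initial distribution $\nu$. If \eqref{eq:SIE} is unique in law, as in Lemma \ref{lem:unique}(i), then $(Z^n,Y^n)$ converges weakly to its solution.
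\end{theorem}

\begin{remark}
Let $\E_k$ denote expectation over the jump $\xi$ of clock $k$. Then
\[
 \cL f=b\cdot\nabla f+\frac12\sum_k\lambda_k\E_k[\xi\tp D^2f\,\xi]+\frac12\sum_k\lambda_k(c_k^2-1)(v_k\cdot\nabla)^2f .
\]
The first two terms form the generator for exponential clocks. Freezing the state captures the second order part of $(v_k\cdot\nabla)^2$, but misses its first order part.
\end{remark}

\subsection{Proof of Theorem \ref{thr:process}}

The proof has four steps. The convergence of $Z^n(0)$ is used only in the last paragraph. Everything before it holds for arbitrary distributions of $Z^n(0)$, which we need for Theorem~\ref{thr:stationary}.

\subsubsection{1st step: a decomposition}

Put $X=Z-\eps\sum_kv^n_k(Z)R_k$, so that $X\approx Z$ by \eqref{eq:LLN}. Between rings, $X$ moves with velocity $\sqrt n\sum_k\lambda_k^n(Z)v_k^n(Z)1(k\text{ is running})$. At a ring of clock $l$, $R_l$ jumps from $0$ to $\tau$. Hence
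\begin{equation}\label{eq:X}
 X(t)=X(0)+\int_0^tb^n(Z)\,ds+\int_0^tr^n(Z)\,dY+M(t)-B(t),
\end{equation}
where
\[
 M(t)=\eps\sum\nolimits_t(\xi-v^n_l(z)\tau),\qquad
 B(t)=\eps\sum\nolimits_t\sum_{k=1}^J\big(v^n_k(z+\eps\xi)-v^n_k(z)\big)R_k^+ .
\]

Call a random vector $\eta$, attached to each ring and known just after it, a \emph{mark} if $|\eta|\le C(1+|R^+|+\tau^2)$. Marks have two properties.
\begin{itemize}
\item[(P1)] $\eps^2\sum_t|\eta|$ is $C$-tight, and is uniformly integrable for each $t$.
\item[(P2)] If $\eta$ has mean zero given the past, then $\eps^2\sum_t\eta\approx0$.
\end{itemize}
To see this, truncate $\eta$ at $K$. By \eqref{eq:UI} and Wald's identity for $\tau^2$, we have
$\lim_K\limsup_n\eps^2\E\sum_T|\eta|1(|\eta|>K)=0$.
The increments of the truncated sum are bounded by those of $K\eps^2\sum_lN_l$, to which Lemma~\ref{lem:residual}(ii) applies. After centering, the truncated sum is a martingale with variance $O(K^2\eps^2)$.

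Both $B$ and $Q(t)=\sum_t\Delta M\Delta M\tp$ are sums of marks multiplied by $\eps^2$, where $\Delta$ is the change at one ring. Given the past, $\Delta M$ has mean $0$ and covariance $\eps^2\Gamma_l^n(z)$. Thus $M$ is a martingale that is bounded in $L^2$. In a period of length $h$ after a stopping time, the expected number of rings is at most $C(nh+1)$. So the increment of $M$ over this period has second moment at most $C(h+\eps^2)$. The jumps of $M$ and $B$ are at most $C\eps(1+|R^+|)$, and vanish uniformly by \eqref{eq:LLN}. By Aldous's criterion, $M$ is $C$-tight. The same argument applies to the martingale
\[
 M_f(t)=\sum\nolimits_t\nabla f(X^-)\cdot\Delta M,\qquad f\in\cD,
\]
where $X^-$ is the value of $X$ before the ring.

\subsubsection{2nd step: tightness and time near the thresholds}

The function $(I-P(x))^{-1}\mathbf 1$ is bounded, Lipschitz and positive, and its inner product with each $r_i(x)$ is $1$. Extending it to $\R^d$ and mollifying, we get a smooth bounded $u\ge0$ with bounded derivatives and $u\cdot r_i^n\ge1/2$ on $S$. Put
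\[
 g(x)=\delta\sum_{j\le d}u_j(x)\tanh(x_j/\delta).
\]
Then $|g|\le C\delta$, $|\nabla g|\le C$ and $|D^2g|\le C/\delta$. Since $0\le\tanh'\le\tanh'(0)=1$, for small $\delta$ we have
\[
 r^n_i\cdot\nabla g\ge u_i-\sum_jp^n_{ij}u_j-C\delta\ge1/4\qquad\text{where }x_i=0 .
\]
Also, $|X-Z|\,dY_i\le C\,dG$, where $G(t)=\int_0^t|R|1(Z\in\partial S)\,ds$. Expanding $g(X)$ by \eqref{eq:X} and Taylor's formula, we obtain, for $s<t$,
\begin{equation}\label{eq:Y}
 |Y(t)-Y(s)|\le C\delta+C|M_g(t)-M_g(s)|+C\delta^{-1}(F(t)-F(s)),
\end{equation}
where $F(t)=t+\sum_t|\Delta B|+\mathrm{tr}\,Q(t)+G(t)$.

By (P1) and \eqref{eq:UI}, $\E F(T)$ is bounded, and therefore so is $\E|Y(T)|$. The time spent in $\partial S$ is at most $C\eps|Y(T)|$, so its mean tends to $0$. Lemma~\ref{lem:residual}(ii) now gives
\begin{equation}\label{eq:N}
 G\approx0,\qquad \eps^2N_l(t)\approx\int_0^t\lambda_l(Z)\,ds.
\end{equation}
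In particular, $F$ is $C$-tight. As $\delta$ in \eqref{eq:Y} is arbitrarily small, $Y$ is $C$-tight. By \eqref{eq:X}, so is $Z-Z(0)$. This has the following consequence.
\begin{itemize}
\item[(P3)] Let $A\approx A'$, where each of $A,A'$ is either a sum $\eps^2\sum_t\eta$ of marks or the time integral of a uniformly bounded process. If $\phi$ is bounded and uniformly continuous, then $\int_0^t\phi(Z)\,dA\approx\int_0^t\phi(Z)\,dA'$.
\end{itemize}
Indeed, the claim is clear when $\phi(Z)$ is frozen on the intervals of a fixed time grid. The error of freezing is bounded by the modulus of continuity of $\phi(Z)$ times the total variations, which are uniformly integrable. In integrals over rings, we evaluate $Z$ before the ring.

By (P2), (P3) and \eqref{eq:N},
\begin{equation}\label{eq:Q}
 Q(t)\approx\eps^2\sum\nolimits_t\Gamma_l(z)\approx\int_0^ta(Z)\,ds .
\end{equation}
Now let $f\in\cD$. At a ring, $f(X)$ changes by
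$\nabla f(X^-)\cdot(\Delta M-\Delta B)+\frac12\Delta M\tp D^2f(X^-)\Delta M$,
up to an error of at most
\[
 C\,(|\Delta B|+|\Delta M|^2)\,\big(1\wedge(|\Delta B|+|\Delta M|)\big).
\]
These errors add up to $o(1)$ in $L^1$, by (P1) and because the jumps vanish. We may also replace $X$ by $Z$ in the integrands of the terms other than $M_f$. For the $dY$ term this follows from $G\approx0$, and for the others from (P1) and $X\approx Z$. Using \eqref{eq:Q} and (P3), we get
\begin{align}\label{eq:Ito}
 f(Z(t))-f(Z(0))\approx{}&\int_0^t\big(b\cdot\nabla f+\tfrac12\mathrm{tr}(aD^2f)\big)(Z)\,ds-\int_0^t\nabla f(Z)\cdot dB\nonumber\\
 &+\sum_i\int_0^t(r_i\cdot\nabla f)(Z)\,dY_i+M_f(t).
\end{align}

Let $\{h\cdot x=\ell\}$, with $|h|=1$, be one of the hyperplanes of $H$. Take $f(x)=(\delta^2+(h\cdot x-\ell)^2)^{1/2}$. This function is convex, $|\nabla f|\le1$, and $\mathrm{tr}(aD^2f)\ge c/\delta$ within distance $\delta$ of the hyperplane. The means of $|Z(T)-Z(0)|$, $|Y(T)|$ and $\sum_T|\Delta B|$ are bounded. So \eqref{eq:Ito} yields
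\begin{equation}\label{eq:strip}
 \limsup_{n\to\infty}\E\int_0^T1(\mathrm{dist}(Z,H)\le\delta)\,ds\le C\delta .
\end{equation}
Let $\chi_\delta$ be a Lipschitz function with values in $[0,1]$ that is $0$ within distance $\delta/2$ of $H$ and $1$ beyond distance $\delta$. By \eqref{eq:N}, (P3) and \eqref{eq:strip}, $\limsup_n\eps^2\E\sum_T(1-\chi_\delta(z))\le C\delta$. Truncation then gives, for any mark,
\begin{equation}\label{eq:strip2}
 \lim_{\delta\downarrow0}\limsup_{n\to\infty}\eps^2\,\E\sum\nolimits_T|\eta|(1-\chi_\delta(z))=0 .
\end{equation}
For $\phi\in\cU$, the function $\phi\chi_\delta$ is uniformly continuous. Hence (P3) holds for all $\phi\in\cU$.

\subsubsection{3rd step: one clock seen from another}

Define $A_{kl}(t)=\eps^2\sum_t^{(l)}R_k^+$. By (P2) and \eqref{eq:N}, $A_{kk}(t)\approx\int_0^t\lambda_k(Z)\,ds$. For $k\ne l$, we claim that
\begin{align}
 A_{kl}(t)+A_{lk}(t)&\approx\int_0^t(m_k\lambda_l+m_l\lambda_k)(Z)\,ds,\label{eq:sym}\\
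 A_{kl}(t)&\approx\int_0^tm_k\lambda_l(Z)\,ds\qquad\text{if $\tau_k$ or $\tau_l$ is not arithmetic.}\label{eq:Akl}
\end{align}

Put $\Lambda^n_j(s)=\lambda^n_j(Z(s))1(j\text{ is running})$. By the second step, its expected distance in $L^1[0,T]$ from $(\lambda_j\chi_\delta)(Z)$ is at most $C\delta+o(1)$. The latter process is $C$-tight for each $\delta$, so $\Lambda_j^n$ is tight in $L^1[0,T]$. By Lemma~\ref{lem:residual}(ii), the following random finite measures are also tight:
\[
 \Pi^n=ds\,\delta_{(R_k(s),R_l(s))},\qquad
 \Pi^n_l=\eps^2\sum\nolimits_T^{(l)}\delta_{(s,R_k^+)},\qquad
 \Pi^n_k=\eps^2\sum\nolimits_T^{(k)}\delta_{(s,R_l^+)} .
\]
Here $s\in[0,T]$, and in the sums $s$ is the time of the ring.

Take a subsequence along which all these objects converge jointly. By Skorokhod's representation, we may assume almost sure convergence. The limits $\Lambda_k,\Lambda_l$ are bounded away from $0$, and by \eqref{eq:LLN} they are the densities of the time marginals of the last two limiting measures. The three limits therefore have the forms
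\[
 ds\,\rho_s,\qquad \Lambda_l(s)\,ds\,\beta_s,\qquad \Lambda_k(s)\,ds\,\alpha_s,
\]
with probability measures $\rho_s$ on $\R_+^2$ and $\beta_s,\alpha_s$ on $\R_+$. By \eqref{eq:UI} and Fatou's lemma, $\beta_s$ and $\alpha_s$ have finite means for almost every $s$.

Let $\Phi=\exp(\mathrm i\theta R_k+\mathrm i\theta'R_l)$ for real $\theta,\theta'$. Add up its changes between and at rings, multiply by $\eps^2$, and use (P2). Since $\Phi$ is bounded, this gives
\[
 \mathrm i\int_0^t(\theta\Lambda^n_k+\theta'\Lambda^n_l)\Phi\,ds\approx
 (\varphi_k(\theta)-1)\,\eps^2\sum\nolimits_t^{(k)}e^{\mathrm i\theta'R^+_l}
 +(\varphi_l(\theta')-1)\,\eps^2\sum\nolimits_t^{(l)}e^{\mathrm i\theta R^+_k}.
\]
We can pass to the limit on the left because $\Lambda^n_j$ converges in $L^1$ and $\Phi$ converges weakly$^*$ in $L^\infty$. We can do so on the right because the limiting time marginals have no atoms. Differentiating in $t$, we find that, almost surely and for almost every $s$,
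\[
 \mathrm i(\theta\Lambda_k+\theta'\Lambda_l)\hat\rho_s(\theta,\theta')
 =\Lambda_k(\varphi_k(\theta)-1)\hat\alpha_s(\theta')+\Lambda_l(\varphi_l(\theta')-1)\hat\beta_s(\theta).
\]
This holds first for rational $\theta,\theta'$, and then for all $\theta,\theta'$ by continuity. The choice $\theta=u/\Lambda_k(s)$ and $\theta'=-u/\Lambda_l(s)$ removes the left side, and leaves \eqref{eq:pair} with $\kappa_j=\Lambda_j(s)$.

By \eqref{eq:UI}, $A_{kl}(t)\to\int_0^t\Lambda_l\bar\beta_s\,ds$ and $A_{lk}(t)\to\int_0^t\Lambda_k\bar\alpha_s\,ds$ in probability. The convergence is uniform in $t\le T$ by monotonicity. Lemma~\ref{lem:clocks} thus gives \eqref{eq:sym} and \eqref{eq:Akl} in probability, and (P1) gives them in $L^1$. Every subsequence contains one of the kind just considered, so the claim is proved.

\subsubsection{4th step: the limit equation}

Uniformly in $z$ at distance more than $\delta/2$ from $H$, Condition~\ref{cond:regular} gives
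$v_k^n(z+\eps\xi)-v^n_k(z)=\eps Dv_k(z)\xi+o(\eps)$.
The other rings are negligible by \eqref{eq:strip2}. Since $\xi$ and $\tau$ are independent given the past, (P2) allows us to replace $\xi$ by its conditional mean. Hence
\begin{equation}\label{eq:B}
 B(t)\approx\sum_{k,l}\int_0^t(Dv_k\,v_l)(Z)\,dA_{kl}.
\end{equation}
For a pair $k\ne l$, either \eqref{eq:Akl} applies, or $A_{kl}$ and $A_{lk}$ have the same integrand and \eqref{eq:sym} applies. This is the only use of Condition~\ref{cond:resonance}. By (P3) and \eqref{eq:balance},
\[
 B(t)\approx\int_0^t\sum_kDv_k\Big(m_k\sum_l\lambda_lv_l+(1-m_k)\lambda_kv_k\Big)(Z)\,ds=-\int_0^t\gamma(Z)\,ds .
\]
Substituting this in \eqref{eq:X} and \eqref{eq:Ito}, we obtain, for $f\in\cD$,
\begin{align}
 Z(t)-Z(0)&\approx\int_0^t(b+\gamma)(Z)\,ds+\int_0^tr(Z)\,dY+M(t),\label{eq:final}\\
 f(Z(t))-f(Z(0))&\approx\int_0^t\cL f(Z)\,ds+\sum_i\int_0^t(r_i\cdot\nabla f)(Z)\,dY_i+M_f(t).\label{eq:final2}
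\end{align}

Now let $Z^n(0)$ converge in law. Then $(Z^n,Y^n)$ is $C$-tight; let $(Z,Y)$ be a limit point. By \eqref{eq:strip}, $Z$ spends no time on $H$, so the $ds$ integrals in \eqref{eq:final} and \eqref{eq:final2} pass to the limit. So do the $dY$ integrals and the identity $\int(Z_i\wedge1)\,dY_i=0$. The martingales $M_f$ are bounded in $L^2$, so their limits are martingales in the filtration of $(Z,Y)$. Thus
\[
 f(Z(t))-f(Z(0))-\int_0^t\cL f(Z)\,ds-\sum_i\int_0^t(r_i\cdot\nabla f)(Z)\,dY_i
\]
is a martingale for every $f\in\cD$. Taking $f$ linear, and then locally quadratic, shows that $\tilde M=Z-Z(0)-\int(b+\gamma)(Z)\,ds-\int r(Z)\,dY$ is a continuous martingale with quadratic variation $\int a(Z)\,ds$. So $W=\int\sigma(Z)^{-1}d\tilde M$ is a Brownian motion, and \eqref{eq:SIE} holds. \qed

\subsection{Stationary distribution}

\begin{theorem}\label{thr:stationary}
Assume Conditions \ref{cond:regular}--\ref{cond:stable} and uniqueness in law for \eqref{eq:SIE}.

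(i) $Z$ has a unique stationary distribution $\pi$. For every bounded continuous $g$,
\begin{equation}\label{eq:average}
 \lim_{n\to\infty}\ \sup_{\mathsf x}\ \limsup_{T\to\infty}\Big|\frac1T\int_0^T\E_{\mathsf x}\,g(Z^n(t))\,dt-\int g\,d\pi\Big|=0,
\end{equation}
where $\mathsf x$ runs over the initial states of the $n$-th network.

(ii) For any stationary distributions of the networks, the corresponding laws of $Z^n$ converge weakly to $\pi$.

(iii) Suppose also that each $\tau_k$ with $k>d$ has a density that is continuous and positive on some half line. Then the $n$-th network has a unique stationary distribution for all large $n$.
\end{theorem}

For one station, $\pi$ is explicit.

\begin{corollary}\label{cor:one}
Let $d=1$. Assume Conditions \ref{cond:regular}--\ref{cond:resonance} and $\limsup_{x\to\infty}(b+\gamma)(x)<0$. Then Theorem \ref{thr:stationary} applies, and the density of $\pi$ is proportional to $a(x)^{-1}\exp\int_0^x2(b+\gamma)/a$. If there is one arrival stream, it is proportional to
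\begin{equation}\label{eq:density}
 \frac1{\zeta(x)}\exp\Big(\int_0^x\frac{2b(y)}{\sigma^2(y)}dy\Big),
\end{equation}
where $\zeta=\lambda_2p_{21}$ is the rate of admitted arrivals.
\end{corollary}

\begin{proof}
The theorem applies by Lemma~\ref{lem:unique} and Lemma~\ref{lem:stable} with $P_0=0$. We compute $\pi$ by local time, as in \cite{M24}. Let $Z$ be stationary, with local time $L_x$. By the occupation formula, $\pi$ has a density $h$ with $a(x)h(x)=\E L_x(1)$. Tanaka's formula for $Z\wedge x$ gives, for almost every $x>0$,
\[
 \tfrac12a(x)h(x)=r(0)\,\E Y(1)+\int_0^x(b+\gamma)(y)h(y)\,dy .
\]
Solving this linear equation gives the first formula. If $J=2$, put $p=p_{21}$ and $q=1-p_{11}$. Then $\lambda_2p=\lambda_1q=\zeta$ by \eqref{eq:balance}, so
\[
 a/\zeta=2+(c_2^2-1)p+(c_1^2-1)q,\qquad 2\gamma/\zeta=(c_2^2-1)p'+(c_1^2-1)q' .
\]
Hence $2\gamma/a=(\log(a/\zeta))'$, and \eqref{eq:density} follows.
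\end{proof}

If $p$ and $q$ are constant, then $\zeta$ is proportional to $\sigma^2$, and \eqref{eq:density} reduces to \eqref{eq:classical}.

\subsection{Proof of Theorem \ref{thr:stationary}}

(i) Choose any initial states $\mathsf x_n$, and any $T_n$ with
\[
 T_n\ge n\,\E_{\mathsf x_n}\Big[1+|R^n(0)|^2+\sup_{t\le1}|Z^n(t)|\Big].
\]
Let $\tilde Z^n$ be $Z^n$ observed from an independent time that is uniform on $[0,T_n]$. It suffices to show that the law of $\tilde Z^n(0)$ converges to the unique stationary distribution. By Lemma~\ref{lem:residual}(i), the residuals at this random time are uniformly integrable. So \eqref{eq:strip} and \eqref{eq:final2} hold for $\tilde Z^n$.

Let $v_0$ bound $V$ on the compact set of Condition~\ref{cond:stable}. Take a smooth convex $\psi$ with $\psi=0$ on $(-\infty,v_0]$, $\psi'=1$ on $[v_0+K,\infty)$ and $\psi''\le2/K$. Then $f=\psi(V)\in\cD$ is nonnegative, $r_i\cdot\nabla f\le0$ where $x_i=0$, and
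\[
 \cL f\le-1(V\ge v_0+K)+C/K\qquad\text{off }H.
\]
Since $f$ is nonnegative and grows at most linearly,
\[
 \E\big[f(\tilde Z^n(1))-f(\tilde Z^n(0))\big]\ge-\frac1{T_n}\int_0^1\E_{\mathsf x_n}f(Z^n(t))\,dt\to0 .
\]
Taking expectations in \eqref{eq:final2}, and using \eqref{eq:strip} for the time on $H$, we get
\[
 \limsup_{n\to\infty}\int_0^1\Pb\big(V(\tilde Z^n(t))\ge v_0+K\big)\,dt\le C/K .
\]
The laws of $\tilde Z^n(t)$ and $\tilde Z^n(0)$ differ by at most $t/T_n$ in total variation. Hence $\tilde Z^n(0)$ is tight. If its law tends to $\nu$ along a subsequence, then $\tilde Z^n$ tends to the solution of \eqref{eq:SIE} started from $\nu$, by Theorem~\ref{thr:process}. That solution has law $\nu$ at every time. Theorem~\ref{thr:process} also provides a solution from every point, so $\nu$ is the only stationary distribution by Lemma~\ref{lem:unique}(ii).

(ii) Integrate the time average in \eqref{eq:average} against the stationary distribution, and apply Fatou's lemma.

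(iii) Let $\mathsf C$ be the set of states with $|Z|\le K$ and all running residuals at most $K$. By (i) and Lemma~\ref{lem:residual}(i), we can fix $K$ such that, for large $n$, the lower long-run average probability of $\mathsf C$ is at least $1/2$ from every state. We also require $\Pb(1/K\le\tau_i\le K)>0$ for $i\le d$. By (A5) of the appendix, it remains to find a lower bound on the transition probabilities that is uniform over $\mathsf C$.

There is $c>0$ such that, for every $x$, each station has a path to the outside whose steps have probability at least $c$ under $p(x)$. Otherwise, the stations without such a path would keep a customer for at least $1/((d+1)c)$ services on average, which contradicts Condition~\ref{cond:heavy}(a) for small $c$. For each $x$, give each station a successor on a shortest such path.

Start in $\mathsf C$, and consider the modified network in which each arrival clock rings only once. Prescribe that all new service requirements lie in $[1/K,K]$, and wait until all arrival clocks have rung. Then prescribe that customers follow the successors chosen at the current value of $Z$, until one of them leaves. This takes time at most $C/n$, because the nonempty station nearest to the outside completes a service within time $O(1/n)$. It therefore involves at most $C$ rings. So $Z$ moves by $O(\eps)$, and each prescribed step has probability at least $c/2$ for large $n$. Repeat this for every customer. We obtain $t_1,\delta_1>0$, depending only on $n$, such that the modified network is permanently empty after $t_1$ with probability at least $\delta_1$.

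Up to time $t_1+1$, a clock consumes at most some amount $L$ of lifetime. The true and modified networks agree up to that time if the first new lifetimes of the arrival clocks exceed $L$. These lifetimes are independent of the modified network. At a time $t\in[t_1,t_1+1]$, the arrival residuals equal these lifetimes minus amounts in $[0,L]$ determined by the modified network. For large $L'>L$, their densities are bounded below on $[L',L'+L+1]$. So the law of the state at $t$ dominates a fixed multiple of the law of an empty network with arrival residuals uniform on $[L',L'+1]^{J-d}$. This is the required bound. \qed

\subsection{Two examples}

In both examples, $d=1$, clock $1$ is an exponential server, and there is no feedback.

\begin{example}[Condition \ref{cond:resonance} cannot be dropped]
Let clocks $2$ and $3$ be deterministic, with speed $1$. Stream $2$ is always admitted, and stream $3$ is admitted with probability $p(x)=(2+\sin x)/4$. Let $\lambda_1^n=1+p$, so that $b=0$. Start with $R_2(0)=1-u$ and $R_3(0)=1$, where $0<u<1$.

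Then $R_3=u$ at every ring of clock $2$, so $A_{32}(t)\approx ut$ rather than $t/2$. Formula \eqref{eq:B} remains valid, and \eqref{eq:Akl} applies to $A_{31}$. The rest of the proof is unchanged, and shows that $Z^n$ converges to the reflecting diffusion with variance $a$ and drift
\[
 -p'\Big(-\frac{1+p}2+u+p\Big)=\gamma+\Big(\frac12-u\Big)p' .
\]
Thus a shift by less than one interarrival time changes the limit. The factor $p'=Dv_3\,v_2-Dv_2\,v_3$ is a Lie bracket. Similar terms are known in approximations of stochastic differential equations \cite[Section VI.7]{IW}.
\end{example}

\begin{example}[A stable queue that is overloaded in every state]
Let clock $2$ be deterministic with speed $1$, admitted with probability $p(x)=(2+\sin x)/4$. Let clock $3$ be exponential and always admitted. For $0<b<1/64$, take
\[
 \lambda_3=\frac3{2+\cos x}-p+\frac{p^2}2\ge\frac12,\qquad \lambda_1^n=p+\lambda_3-\eps b .
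\]
The rate of admitted arrivals exceeds the service rate in every state. If clock $2$ were exponential, the queue would be a transient birth and death process.

Here $a=6/(2+\cos x)$ and $\gamma=-pp'/2$. The mean of $2(b+\gamma)/a$ over a period is $2b/3-1/96<0$. Hence
\[
 V'(x)=\int_x^\infty\frac2{a(y)}\exp\Big(\int_x^y\frac{2(b+\gamma)}a\Big)dy
\]
is finite, smooth, positive and periodic, and $\cL V=-1$. So \eqref{eq:average} holds, and a bounded set has positive long-run average probability for large $n$. The queue length at the rings of clock $2$ is an irreducible countable Markov chain, which must then be positive recurrent. This is an effect of the type of Parrondo's paradox \cite{HA}.
\end{example}

\section{Proofs of preliminary lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:unique}}

(i) In both cases $a=\vartheta a_0$, with $a_0$ Lipschitz and uniformly positive definite. For $d=1$, take $\vartheta=a$ and $a_0=1$, and replace $r$ by the constant $r(0)$. Girsanov's theorem removes the bounded drift, and the time change by $\int\vartheta(Z)\,ds$ removes $\vartheta$. Both operations can be inverted from the path of $(Z,Y)$. By the Yamada--Watanabe argument, it suffices to prove pathwise uniqueness for
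\[
 dZ=\sigma_0(Z)\,dW+r(Z)\,dY,\qquad\sigma_0=a_0^{1/2}.
\]
General results of this kind are in \cite{DI}; the following direct argument is enough here.

Let $(Z,Y)$ and $(Z',Y')$ be solutions with the same $W$ and the same initial point. By conditioning at the first time they separate, it suffices to show that solutions starting from a point $x$ agree for a positive time. Both solve the Skorokhod problem for the constant matrix $r(x)$, with inputs $w=Z-r(x)Y$ and $w'=Z'-r(x)Y'$. The process $D=r(Z)-r(x)$ is a continuous semimartingale by (A3). Integration by parts gives
\[
 w-w'=\int(\sigma_0(Z)-\sigma_0(Z'))\,dW+\int(r(Z)-r(Z'))\,dY'+D\,(Y-Y')-\int(dD)\,(Y-Y').
\]
Stop when $t+|Z-x|+|Z'-x|+|Y|+|Y'|$, plus the quadratic variation of $D$ and the total variation of its finite variation part, reaches $\delta<1$. Let $\Theta$ be the supremum of $|Z-Z'|+|Y-Y'|$ up to this positive time. By (A2) and Doob's inequality,
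\[
 \E\Theta^2\le C\,\E\sup|w-w'|^2\le C\delta\,\E\Theta^2 .
\]
Hence $\Theta=0$ for small $\delta$.

(ii) Existence and uniqueness make $Z$ a strong Markov process. The quadratic variation of $Z_i$ grows at a rate bounded below, so $Z$ spends no time in $\partial S$ by the occupation formula. In particular, it enters the interior from every point. By (A4), it then spends positive expected time in every subset of $S$ of positive Lebesgue measure. The claim follows from (A5). \qed

\subsection{Proof of Lemma \ref{lem:stable}}

Let $r_0=I-P_0\tp$. Since $0\le P_0\le P(x)$ for some $x$, the inverse $r_0^{-1}\ge I$ exists. Put $w(x)=r_0^{-1}x$, $u=r_0^{-1}\mathbf 1$ and $V_0(x)=\max_iw_i(x)/u_i$. Then $V_0$ is Lipschitz, and $V_0(x)\ge c|x|$ on $S$. If $x\in S$ and $x_j=0$, then
\[
 w_j=\sum_i(P_0)_{ij}w_i\le V_0\sum_i(P_0)_{ij}u_i=(u_j-1)V_0 .
\]
So, for fixed $K$ and large $|x|$, the index $j$ does not attain the maximum within distance $K$ of $x$.

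Let $V$ be the mollification of $V_0$ at scale $K$. Then $V\in\cD$ and $|D^2V|\le C/K$. Moreover, $\nabla V$ is a convex combination of the vectors $\nabla w_i/u_i$, in which $i=j$ does not occur on the distant part of the face $x_j=0$. For $i\ne j$ and large $|x|$,
\[
 r_j\cdot\nabla w_i=\big(I-r_0^{-1}(P-P_0)\tp\big)_{ij}\le0 .
\]
This gives the boundary inequalities. Finally, $\cL V\le-\delta/\max_iu_i+C/K$ for large $x\notin H$. Choose $K$ large, and multiply $V$ by a constant. \qed

\subsection{Proof of Lemma \ref{lem:residual}}

The count $N_k(T)$ is at most one plus the number of renewals of the lifetimes of clock $k$ in $[0,CnT]$. Hence $\E N_k(T)\le CnT$ and $\E N_k(T)^2\le C(nT)^2$. Each new lifetime is independent of the past of its ring, so Wald's identity applies to sums over rings.

(i) The residual of a stopped clock is a fresh copy of $\tau_k$, so the stopped periods contribute at most $T\,\E\psi(\tau_k)$. A lifetime $x$ is consumed in running time at most $C\eps^2x$, during which $\psi(R_k)\le\psi(x)$. The initial lifetime thus gives the first term. By Wald's identity, the later ones give at most $CT\,\E[\tau_k\psi(\tau_k)]$.

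(ii) The largest lifetime $\tau^*$ drawn by clock $k$ in $[0,T]$ satisfies
\[
 \eps^2\E(\tau^*)^2\le\eps^2K^2+CT\,\E[\tau_k^21(\tau_k>K)]
\]
for every $K$. Since $R_k\le R_k(0)+\tau^*$, this gives $\eps R\approx0$. Next,
\[
 \eps^2N_k(t)-\int_0^t\lambda_k^n(Z)1(k\text{ is running})\,ds=\eps^2(R_k(t)-R_k(0))+\eps^2\sum\nolimits_t^{(k)}(1-\tau).
\]
The last term is a martingale with variance $O(\eps^2)$, which proves \eqref{eq:LLN}.

The time integral in \eqref{eq:UI} is covered by (i), and the rings of clock $k$ itself by Wald's identity. For $l\ne k$ and $K\ge1$, consider $(R_k-K)^+(R_l\wedge1)$. Between rings, it decreases at rate at most $CnR_k1(R_k>K)$. It never decreases at a ring, and at a ring of clock $l$ it increases by $(R_k^+-K)^+(\tau\wedge1)$. Hence
\[
 \E[\tau_l\wedge1]\ \eps^2\,\E\sum\nolimits_T^{(l)}(R_k^+-K)^+\le\eps^2\,\E R_k(T)+C\,\E\int_0^TR_k1(R_k>K)\,ds .
\]
Since $x1(x>2K)\le2(x-K)^+$, \eqref{eq:UI} follows. \qed

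\subsection{Proof of Lemma \ref{lem:clocks}}

The distribution with density $\Pb(\tau_k>x)$ has mean $m_k$ and characteristic function $\hat G_k(\theta)=(\varphi_k(\theta)-1)/(\mathrm i\theta)$. Dividing \eqref{eq:pair} by $\mathrm iu$ gives
\[
 \hat G_k(u/\kappa_k)\,\hat\alpha(-u/\kappa_l)=\hat G_l(-u/\kappa_l)\,\hat\beta(u/\kappa_k).
\]
Differentiation at $u=0$ proves the first claim.

Let $F$ and $F'$ be the laws of $\tau_k/\kappa_k$ and $-\tau_l/\kappa_l$. Let $\mu$ be the image of $\kappa_l\beta$ under $x\mapsto x/\kappa_k$, and let $\mu'$ be the image of $\kappa_k\alpha$ under $x\mapsto-x/\kappa_l$. Then \eqref{eq:pair} says that
\begin{equation}\label{eq:convolution}
 \mu'*F+\mu*F'=\mu+\mu' .
\end{equation}
This is the invariance equation of an oscillating random walk \cite{Kem}. We solve it using the renewal measures $U=\sum_{j\ge0}F^{*j}$ and $U'=\sum_{j\ge0}F'^{*j}$. They give bounded mass to unit intervals, and so does
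\[
 \omega=\mu*U+\mu'*U' .
\]
Convolving \eqref{eq:convolution} with $U$, and using $U=\delta_0+F*U$, gives $\mu*U*F'=\mu*U+\mu'$. Also $\mu'*U'*F'=\mu'*U'-\mu'$. Adding these, we get $\omega*F'=\omega$, and by symmetry $\omega*F=\omega$.

Suppose that $F$ or $F'$ is not arithmetic. By (A1), the convolution of $\omega$ with any continuous function of compact support is constant. So $\omega$ is a multiple $c$ of Lebesgue measure. Its two parts are nonnegative and are carried by $[0,\infty)$ and $(-\infty,0]$, so $\mu*U$ has density $c\,1(x>0)$. Then $\mu=\mu*U-\mu*U*F$ has density $c\,F((x,\infty))$ on $x>0$. Thus $\beta$ has density $\Pb(\tau_k>x)$, and $\bar\beta=m_k$. The first claim now gives $\bar\alpha=m_l$. \qed

\section{Concluding remarks}\label{sec:conclusion}

\subsection{Routing that jumps at a threshold}

Our speeds may be discontinuous, but our routing may not. Formula \eqref{eq:density} contains no derivative of the routing, and so it has a limit when the admission probability tends to a step function. That limit has the same exponential pieces as the multi-level density of \cite{M24}, but in general different weights. This suggests that $\gamma$ turns into a local time term on the thresholds. Our theorems do not cover a network whose routing is itself discontinuous.

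\subsection{Uniqueness under weaker conditions}

Theorem~\ref{thr:process} identifies the limit points for arbitrary multi-level speeds. For $d\ge2$, we proved uniqueness only under the assumptions of Lemma~\ref{lem:unique}(i), which let the limiting speeds jump by a common factor while $b$ may jump freely. Any wider uniqueness theorem for \eqref{eq:SIE} extends the convergence statements of both theorems with no change in their proofs.

\appendix
\section*{Appendix: results quoted in the proofs}

\begin{itemize}
\item[(A1)] (Choquet--Deny; \cite[Section XI.2]{Fel}.) If $F$ is a non-arithmetic distribution, then every bounded uniformly continuous solution of $g*F=g$ is constant.
\item[(A2)] (\cite{HR}.) Let $P$ be a constant nonnegative matrix with spectral radius less than $1$. The Skorokhod problem $z=w+(I-P\tp)y$ on $S$ has a unique solution for each continuous $w$ with $w(0)\in S$. The map $w\mapsto(z,y)$ is Lipschitz in the supremum norm on $[0,T]$.
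\item[(A3)] (Meyer; see \cite{CP}.) A convex function on $\R^d$ of a continuous semimartingale is a continuous semimartingale.
\item[(A4)] (Support theorem and Krylov--Safonov estimate; \cite[Chapters I and V]{Bass}.) Consider a diffusion with bounded measurable coefficients and uniformly positive definite covariance, started in a connected open set. Before leaving that set, it spends positive expected time in each subset of positive Lebesgue measure.
\item[(A5)] (\cite[Chapters 10 and 18]{MT}, applied to the resolvent chain.) A Markov process that is irreducible with respect to some nonzero measure has at most one stationary distribution. Let $P_t$ be the transition function of a Markov process. Suppose that $\int_0^\infty e^{-t}P_t(\mathsf x,\cdot)\,dt$ dominates a fixed nonzero measure for $\mathsf x\in\mathsf C$, and that $\liminf_TT^{-1}\int_0^TP_t(\mathsf x,\mathsf C)\,dt>0$ for every $\mathsf x$. Then there is exactly one stationary distribution.
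\end{itemize}

\end{document}
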